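# Automatic Pruning in Factorized Asymptotic Bayesian Inference for the Stochastic Block Model Is Slow and Inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized asymptotic Bayesian (FAB) inference chooses the number of clusters of a stochastic block model (SBM) in one run. It starts with too many clusters and lets a penalty erase the redundant ones. We ask how long the erasure takes and whether it ends. For every SBM on $N$ nodes, we show that exact FAB iterations from a well-fitting start with clusters of linear size need $\Omega(N/\log N)$ steps. We then solve the dynamics of the belief propagation version for two clusters fitted to a sparse Erdős–Rényi graph. A redundant cluster of $N^a$ nodes, $1/2<a<1$, shrinks by an explicit constant factor and then loses half a node per iteration. With probability bounded away from zero, it stalls at order $\sqrt N$ nodes and is never removed. No constant multiple of the penalty prevents this, whereas a slowly diverging multiple does.

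## 1 Introduction

Fitting an SBM involves two tasks: assigning nodes to clusters and choosing the number $K$ of clusters. The second is usually done by fitting every candidate $K$ and comparing a criterion.

FAB inference (Fujimaki and Morinaga, 2012) avoids this loop. It expands the marginal likelihood and moves the resulting complexity terms into the E-step, where they penalize small clusters. A cluster is deleted when its size becomes negligible. Hayashi, Konishi and Kawamoto (2016), henceforth HKK, developed this idea for the SBM. They derived a criterion, F²IC, and an algorithm, F²AB, whose E-step is penalized belief propagation (BP).

F²AB never evaluates its criterion. The selected $K$ is the number of clusters that survive, so both its cost and its correctness are properties of a dynamical system. HKK bound the cost of one sweep and note that they have no consistency guarantee for the algorithm. We ask: **how many iterations does a redundant cluster survive?**

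Our contributions are as follows.

- **Speed limit.** Once an overspecified model fits well, a cluster of $n$ nodes cannot disappear in fewer than order $n/\log N$ exact iterations. This holds for dense and sparse graphs (Section 3.1).
- **Exact rate.** For the BP algorithm with one true and two fitted clusters, we find a quantity that the likelihood conserves and the penalty reduces at constant speed (Section 3.2).
- **Inconsistency.** In that setting, a positive fraction of graphs trap the algorithm from nearly all the starts that we consider. A diverging penalty weight removes the trap (Section 3.2).

**Notation.** The graph $X$ is simple and has $N$ nodes. Node $j$ has neighbors $\partial j$ and degree $d_j$, and $\bar d$ is the mean degree. An average over directed edges is written $\langle\cdot\rangle$. A superscript $+$ marks a value after one iteration, and $\Delta f=f^+-f$. "Whp" means with probability tending to one.

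## 2 Background

### 2.1 SBM and the F²IC Lower Bound

An SBM with parameter $\theta=(\gamma,\Pi)$ draws independent labels $Z$ from $\gamma$ and joins nodes labelled $k,l$ with probability $\pi_{kl}$. We call $n_k=N\gamma_k$ the size of cluster $k$. Up to a constant depending on $K$ and $N$, the objective of HKK is

$$\mathcal F(q,\theta)=\mathbb E_q[\log p_\theta(X,Z)]+H(q)-\kappa R(q),\tag{1}$$

$$R(q)=\sum_k\log(1+\mathbb E_qN_k)+\sum_{k\le l}\log(1+\mathbb E_qM_{kl}).$$

Here $H$ is entropy, $N_k$ counts nodes labelled $k$, and $M_{kl}$ counts directed edges labelled $(k,l)$. HKK have $\kappa=1/2$. We leave the weight free.

The *exact algorithm* maximizes (1) alternately over $q$ and $\theta$. A cluster is deleted when its size falls below $0.1$.

### 2.2 FABBP

The practical E-step of HKK, called FABBP, solves

$$\mu^{j\to i}_k\propto\gamma_k\exp\big(-N(\Pi\gamma^+)_k-\lambda_{jk}\big)\prod_{s\in\partial j\setminus i}(\Pi\mu^{s\to j})_k .\tag{2}$$

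The node belief $b_j$ is given by the same formula with the product over all of $\partial j$, and $\gamma^+=N^{-1}\sum_jb_j$. With $D_{jl}=\sum_{s\in\partial j}b_{sl}$, the penalty of their Section 4.2 is

$$\lambda_{jk}=\kappa\log\Big(1+\frac1{n_k+1-b_{jk}}\Big)+\kappa\sum_l\log\Big(1+\frac{D_{jl}}{n_kn_l+1-b_{jk}D_{jl}}\Big).\tag{3}$$

The edge beliefs are $b_{ij}(k,l)\propto\pi_{kl}\mu_k^{i\to j}\mu_l^{j\to i}$. The M-step replaces $\gamma$ by $\gamma^+$ and sets

$$\pi^+_{kl}=\frac{1}{n_k^+n_l^+}\sum_{(i,j)}b_{ij}(k,l),$$

where the sum is over directed edges. We omit HKK's correction for self-edges, since our graphs have none.

Each E-step may return any solution of (2)–(3) with positive denominators. We impose no stopping rule, so the algorithm has unlimited time to prune.

## 3 Asymptotic Evaluation of Pruning

### 3.1 A Speed Limit

**Theorem 1.** *Let $X$ have any law $p_0$, and put $L=K(K+2)\log(N+1)$. With probability at least $1-e^{-L}$, the following holds for every $G\ge0$ and every start $\theta$ with $\log p_\theta(X)\ge\log p_0(X)-G$. Up to the first deletion, the exact algorithm satisfies*

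$$\Big(\sqrt{n_k(t)}-\sqrt{n_k(0)}\Big)^2\le t\,\big(G+(2+\kappa)L\big)\qquad\text{for all }k.$$

All proofs are in the Appendix.

Suppose $p_0$ is an SBM, and start from its true parameter with clusters split into pieces of linear size. Then $G=0$. For fixed $K$ and $\kappa$, nothing is deleted for $\Omega(N/\log N)$ iterations.

### 3.2 Pruning Time and Consistency

Theorem 1 leaves two possibilities open. BP might behave differently from the exact E-step, and a poorly fitting cluster might be removed quickly by the likelihood itself.

We settle both in the basic overspecified problem. Let $X\sim G(N,c/N)$ with $c>0$ fixed, so that the true number of clusters is one. Run the algorithm of Section 2.2 with $K=2$.

After any M-step, the fitted mean degree equals $\bar d$. The state is therefore described by three numbers:

- the size $n$ of cluster 2;
- its relative excess degree $\delta$, so that its expected degree is $(1+\delta)\bar d$;
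- its relative internal density $w=N\pi_{22}/\bar d$.

From now on, subscripts on these variables count iterations. Fix $\eta\in(0,1/4)$ and $I=[\delta_-,\delta_+]$ with $-1<\delta_-<0<\delta_+$. A start, possibly depending on $X$, is *admissible* if

$$N^{1/2+\eta}\le n_0\le N^{1-\eta},\qquad\delta_0\in I,\qquad0<w_0\le1/\eta .$$

Define

$$\sigma(\delta)=\big(e^{c\delta^2}-1-c\delta^2\big)^{1/2},\qquad J(\delta)=\int_0^\delta\frac{e^{cx^2}-1-cx^2}{x(1+x)(e^{cx^2}-1)}\,dx\ \ge0 .$$

We call $m=ne^{-J(\delta)}$ the *effective size*. Let $T\le\infty$ be the time of the first deletion.

**Theorem 2.** *Let $0\le\kappa\le N^{o(1)}$.*

*(a) Fix $\beta\in(0,1)$. Uniformly over admissible starts and $t\le\min\{n_0/\beta,\,(1-\beta)m_0/\kappa\}$,*

$$m_t=m_0-\kappa t+o_P(n_0).$$

*(b) Let $\kappa>0$ be fixed. There are $p,C>0$ such that, for large $N$, the following has probability at least $p$. Every admissible start with $n_0\sigma(\delta_0)\ge\sqrt N$ has $T=\infty$, and*

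$$C^{-1}\sqrt N\le n_t\le C\sqrt N\qquad\text{for all }t\ge Cn_0 .$$

*(c) If $\kappa\to\infty$, then $\kappa T/m_0\to1$ in probability, uniformly over admissible starts.*

By (a), the algorithm of HKK needs at least $(2-o(1))e^{-J(\delta_0)}n_0$ iterations. A poor initial fit changes only the constant. Each iteration visits every edge, so the running time can reach order $N^{2-\eta}$.

The extra condition in (b) holds whenever $|\delta_0|\ge N^{-\eta/3}$. The event in (b) depends only on the graph, so restarting within this range does not help.

## 4 Dynamics of the Algorithm

### 4.1 One Iteration

Put $\phi(k)=(1+\delta)^ke^{-\bar d\delta}$ and

$$S(\delta)=\sum_j(\phi(d_j)-1),\qquad S_*(\delta)=\big\langle(\phi(d_i-1)-1)(\phi(d_j-1)-1)\big\rangle .$$

Both vanish to second order at $\delta=0$. They measure overdispersion of the degrees and correlation of adjacent degrees, respectively. Define

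$$g_1=\frac{S}{\sqrt N\sigma},\qquad g_2=\frac{S'}{\sqrt N\sigma'},\qquad g_3=\frac{\sqrt NS_*}{\sigma},\qquad v=\frac{n\sigma(\delta)}{\sqrt N}.$$

On compact intervals $\sigma\asymp\delta^2$ and $\sigma'/\delta\asymp1$, and the $g_i$ are $O_P(1)$ by Lemma 4 below.

We now write $\gamma=n/N$ for the proportion of cluster 2, and set

$$\rho=\frac{\pi_{11}\pi_{22}}{\pi_{12}^2},\quad\bar\lambda=\kappa\log\Big(1+\frac1{n+1}\Big),\quad\tau=\frac{\gamma(w-1)}{1-\gamma},\quad a=\frac{\bar d\tau}{1+\tau+\bar d\tau^2}.$$

Let $\epsilon=\eta/5$ and $1\le W\le N^{o(1)}$. Let $I'\subset(-1,\infty)$ be a compact interval containing $I$ in its interior. Write $\mathcal D$ for the set of states with $0.1\le n\le N^{1-4\epsilon}$, $\delta\in I'$ and $0<w\le W$.

**Proposition 3.** *Whp, uniformly on $\mathcal D$, the E-step has a solution, and every solution satisfies*

$$\Delta\log n-a\,\Delta\delta=\frac{v(g_1-v)}n-\bar\lambda+O(\mathcal E),\tag{4}$$

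$$\Delta\delta=\frac{(1+\delta)\sigma'}{c\sqrt N}\Big(g_2-v+O\big(N^{-\epsilon}(1+v)\big)\Big)+O(N^{-\epsilon}\bar\lambda),\tag{5}$$

$$\Delta\log\rho=\frac{vg_3}n+O(\mathcal E),\tag{6}$$

*where $\mathcal E=N^{-\epsilon}\big((v+v^2)/n+\bar\lambda\big)$. Moreover $\Delta\log w=o(1)$.*

The difficulty lies in the error term. The penalty has relative size $1/n$, which may be smaller than a high power of $\gamma$. The proof therefore needs cancellations at every order of the expansion in $\gamma$.

### 4.2 Effect of the Penalty

The leading terms explain Theorem 2. When $v$ is large, (4) shrinks the cluster while (5) moves its degree toward the mean. The ratio of the two speeds depends only on $\delta$, and integrating it gives $J$. The cluster thus becomes nearly indistinguishable from the rest of the graph while it still has a constant fraction of its nodes. After that, only the penalty reduces it.

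At $n\asymp\sqrt N$, sampling fluctuations become as strong as the penalty. By (4), the size is stationary when

$$v(g_1-v)=\kappa,$$

which has a positive solution exactly when $g_1\ge2\sqrt\kappa$. The algorithm compares a random quantity of order one with a fixed threshold, as AIC does. The $\log N$ penalty of the criterion plays no part in this comparison, because the iteration sees only the slope of $\log n$.

## 5 Related Work

**Pruning by penalties.** Figueiredo and Jain (2002) prune mixtures by subtracting a constant from each expected count. FAB shrinkage is due to Fujimaki and Morinaga (2012) and was generalized by Hayashi, Maeda and Fujimaki (2015). Kondo, Hayashi and Maeda (2015) proposed a reparametrization to accelerate a FAB method for regression. We know of no earlier pruning-time theorem or inconsistency proof for FAB on graphs.

**Overspecified EM.** Dwivedi et al. (2020) showed that EM converges slowly when two equally weighted Gaussians are fitted to one. The weights there are fixed, whereas pruning concerns their motion. The scale $\sqrt N$ and Gaussian score processes like $g_1$ are familiar from overfitted mixtures (Dacunha-Castelle and Gassiat, 1999; Rousseau and Mengersen, 2011).

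**Model selection.** Cerqueira and Leonardi (2020) and Cerqueira, Leonardi and Matias (2026) prove consistency of logarithmically penalized SBM criteria when the mean degree diverges. Those results compare criterion values across $K$ and do not describe an iteration that removes clusters.

**Tools.** Theorem 1 combines the method-of-types bound used by Cerqueira, Leonardi and Matias with the proximal view of EM (Chrétien and Hero, 2000). Proposition 3 uses the fact that true parameters are a fixed point of BP-based EM, the Nishimori property in Decelle et al. (2011). The Gaussian limits come from Janson (1994).

## 6 Discussion

One-pass pruning replaces a loop over a few values of $K$ by a number of iterations that can grow almost linearly in $N$. In the setting of Theorem 2, a slowly diverging weight restores consistency but leaves the iteration count at $n_0N^{-o(1)}$.

The two theorems have different scopes. Theorem 1 covers every true model and every $K$, but requires exact E-steps and a good initial fit. Theorem 2 covers BP and poor initial fits, but only one true cluster, two fitted clusters and $n_0\le N^{1-\eta}$. We have not analyzed BP with several true clusters or from the spectral initialization of HKK.

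## A Proof of Theorem 1

The maximizer of $p_\theta(X,Z)$ depends only on the counts $(N_k,M_{kl})$, which take at most $e^L$ values. For each value, the maximized probabilities sum to at most one over $(X,Z)$. Hence $\sum_X\sup_\theta p_\theta(X)\le e^L$. By Markov's inequality, with probability at least $1-e^{-L}$,

$$\mathcal F(q,\theta)\le\log p_\theta(X)\le\log p_0(X)+2L\qquad\text{for all }q,\theta .$$

Since $0\le R\le L$, comparison with the ordinary posterior shows that the first E-step attains at least $\log p_0(X)-G-\kappa L$.

E-steps do not decrease $\mathcal F$. Each M-step increases it by at least

$$N\,\mathrm{KL}(\gamma^+\|\gamma)\ge\sum_k\Big(\sqrt{n_k^+}-\sqrt{n_k}\Big)^2 .$$

These gains sum to at most $G+(2+\kappa)L$. The Cauchy–Schwarz inequality finishes the proof. ∎

## B Proof of Proposition 3

We use two standard facts about $G(N,c/N)$. Whp its maximum degree $D_{\max}$ is $o(\log N)$, and no subgraph has minimum degree above a constant depending on $c$. In particular, $C^{D_{\max}}=N^{o(1)}$ for fixed $C$. Fix $A>2\max_{I'}|\delta|$.

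### B.1 Local Statistics

Let $\mathcal T_j$ be the tree of non-backtracking walks from $j$, cut at a fixed depth. A *local function* $f(\delta,\mathcal T)$ is a polynomial in $\delta$ for each tree, bounded on each complex disc by $C^{D+1}$, where $D$ is the maximum degree of $\mathcal T$. Its *local statistic* is $N^{-1}\sum_jf(\delta,\mathcal T_j)$. Edge averages are of this form, divided by $\bar d$.

**Lemma 4.** *Uniformly on complex discs, a local statistic is within $O_P(N^{-1/2})$ of its expectation on the Poisson($c$) Galton–Watson tree.*

*Proof.* By domination by a branching process, neighborhoods of fixed radius have sizes with bounded exponential moments of every order. Adding an edge therefore changes $\sum_jf$ by $O(1)$ in mean square. The Efron–Stein inequality gives the local statistic variance $O(1/N)$.

A neighborhood can be coupled to the tree with failure probability $O(1/N)$, so the bias is $O(N^{-1/2})$ by Cauchy–Schwarz. Cauchy's integral formula on a larger circle makes the bound uniform. ∎

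**Lemma 5.** *There is $B_0$ with the following property. For every real $Q$ and every real polynomial $P$ in the span of $\delta^2,\delta^3,\delta^4$, the event*

$$\sup_{|\delta|\le A}\big|S/\sqrt N-QP\big|<B_0,\qquad\sup_{|\delta|\le A}\big|\sqrt NS_*+Q\delta^2\big|<B_0\tag{7}$$

*has probability bounded away from zero for large $N$.*

*Proof.* The signed count of a graph is the sum of $\prod_{ij}(X_{ij}-c/N)$ over its copies in the complete graph, the product running over the edges of the copy. We use the following case of Janson's (1994) limit theorem. Signed counts of distinct trees with at least one edge, divided by $\sqrt N$, converge jointly to independent nondegenerate centered Gaussians.

We have

$$\prod_{i\ne j}\big(1+\delta(X_{ij}-c/N)\big)=(1+\delta)^{d_j}e^{-c\delta}+O(C^{d_j+1}/N).$$

Sum over $j$. Replacing $c$ by $\bar d$ in the exponential removes the linear term and otherwise changes the sum by $O_P(1)$. So for $k\ge2$, the coefficient of $\delta^k$ in $S$ is the signed count of $k$-stars plus $O_P(1)$.

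Expand $N\bar dS_*$ in the same way at both ends of an edge. Centering the middle edge costs $O_P(1)$. Terms in which the two stars share a leaf contain a cycle and also contribute $O_P(1)$. What remains in the coefficient of $\delta^k$ is a combination of signed counts of double stars with $k+1$ edges. For $k=2$, this is the path with three edges.

Lemma 4 gives tightness. Thus $(S/\sqrt N,\sqrt NS_*)$ converges in law, locally uniformly, to a pair of Gaussian power series. The coefficients of $\delta^2,\delta^3,\delta^4$ in the first and of $\delta^2$ in the second are nondegenerate, mutually independent, and independent of the other coefficients.

Choose $B_0$ so that, with positive probability, the other terms contribute less than $B_0/2$. Then require these four coefficients to be near their targets. ∎

### B.2 The Update

Put $\psi=N\Pi/\bar d$. In terms of the state,

$$\psi_{22}=w,\qquad\psi_{12}=\frac{1+\delta-\gamma w}{1-\gamma},\qquad\psi_{11}=\frac{1-2\gamma(1+\delta)+\gamma^2w}{(1-\gamma)^2}.\tag{8}$$

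Identify each message and belief with its second coordinate. Write $\mu^{j\to i}=\gamma x_{ji}$, $\gamma^+=\gamma y$, $\lambda_j=\lambda_{j2}-\lambda_{j1}$ and $f_k(\mu)=\psi_{k1}(1-\mu)+\psi_{k2}\mu$. Then (2) reads

$$x_{ji}=\frac{\Phi_{ji}}{1-\gamma+\gamma\Phi_{ji}},\qquad\Phi_{ji}=e^{-\lambda_j-\bar d(f_2-f_1)(\gamma y)}\prod_{s\in\partial j\setminus i}\frac{f_2(\gamma x_{sj})}{f_1(\gamma x_{sj})},\tag{9}$$

with the analogous formula for $b_j/\gamma$, whose average is $y$.

The increments $U=(\Delta\log n,\Delta\delta,\Delta\log\rho)$ are

$$U_1=\log y,\qquad U_2=\frac{\sum_jd_jb_j}{\bar d\sum_jb_j}-1-\delta,\qquad U_3=\log\frac{A_{11}A_{22}}{A_{12}^2}.$$

Here $A_{kl}=\langle\mu_k^{i\to j}\mu_l^{j\to i}/Z_{ij}\rangle$ and $Z_{ij}=\sum_{k,l}\psi_{kl}\mu_k^{i\to j}\mu_l^{j\to i}$.

**Step 1: all messages are small.** The penalties are nonnegative and $\lambda_{j1}=o(1)$, so $\lambda_j\ge-1$. Call a message large if it exceeds $1/W$. A factor $f_2/f_1$ is at most $CW$ for a large message and at most $C$ otherwise. A large message with $r$ large inputs therefore requires

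$$\gamma C^{D_{\max}+1}W^r\ge1/W,$$

which forces $r\to\infty$. The senders of large messages would induce a subgraph of diverging minimum degree, so there are none.

Hence all messages and beliefs are at most $\gamma C^{D_{\max}+1}$. The equations map this box into itself, and Brouwer's theorem gives a solution. Substituting the bound into (3) yields

$$\lambda_j=\bar\lambda\big(1+O(\gamma N^{o(1)})\big).\tag{10}$$

By (9), up to factors $1+O(\gamma N^{o(1)})$,

$$x_{ji}=e^{-\lambda_j}\phi(d_j-1),\qquad b_j/\gamma=e^{-\lambda_j}\phi(d_j).\tag{11}$$

By Lemma 4, the three averages

$$N^{-1}\textstyle\sum_j\phi(d_j),\qquad\langle\phi(d_j-1)\rangle,\qquad\langle\phi(d_i-1)\phi(d_j-1)\rangle\tag{12}$$

are $1+o(1)$ on $|\delta|\le A$. It follows that $w^+/w=A_{22}/(\gamma^+)^2=1+o(1)$.

**Step 2: analyticity.** Treat the $\lambda_j$ as free parameters. Allow complex $|\gamma|\le N^{-\epsilon}$, $|\delta|\le A$ and $|\lambda_j|\le1/2$.

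On the sup-norm ball of radius $N^{\epsilon/2}$ in $(x,y)$, the right sides of the system are analytic and bounded by $N^{o(1)}$. By Cauchy's estimate they define a contraction on the ball of half that radius. Its fixed point is analytic in the parameters, agrees with the real solution of Step 1, and differs from (11) by $O(|\gamma|N^{o(1)})$.

By (12), $U$ is bounded and analytic in two cases: when $\lambda=0$, and when $\delta\in I'$ is real. In the second case, the sums inside the logarithms have real parts bounded away from zero.

**Step 3: removing the penalty.** At $\gamma=0$, (11) is exact, so

$$U(0,\lambda)-U(0,0)=(-\bar\lambda,0,0)+O(\max_j|\lambda_j-\bar\lambda|).$$

Suppose $\bar\lambda\le1/4$. The Schwarz lemma, applied in $\gamma$ and then along the complex line through $\lambda$, gives

$$U(\gamma,\lambda)-U(\gamma,0)-U(0,\lambda)+U(0,0)=O(\gamma N^\epsilon\bar\lambda).$$

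For $\bar\lambda>1/4$, the same bound follows directly from (11). With (10), the penalty contributes $(-\bar\lambda,0,0)+O(N^{-\epsilon}\bar\lambda)$. We set $\lambda=0$ from here on.

**Step 4: vanishing at $\delta=0$.** We claim that, on every finite graph with at least one edge,

$$V=(U_1-aU_2,\ \delta U_2,\ U_3)$$

is divisible by $\delta^2$.

At $\delta=0$ we have $f_1(\gamma)=f_2(\gamma)=1$, so $x\equiv y=1$ and $U=0$. This settles the second coordinate. The third follows from

$$A_{11}A_{22}-A_{12}^2=\gamma^2\Big(\Big\langle\frac1{Z_{ij}}\Big\rangle\Big\langle\frac{(x_{ij}-1)(x_{ji}-1)}{Z_{ij}}\Big\rangle-\Big\langle\frac{x_{ij}-1}{Z_{ij}}\Big\rangle^2\Big).$$

For the first, write $x_{ji}=1+e_{ji}$ and $b_j=\gamma(1+e_j)$. Modulo $\delta^2$, (9) gives

$$e_j=\sum_{s\in\partial j}(\delta+\tau e_{sj})-\bar d(\delta+\tau U_1),\qquad e_j=e_{ji}+\delta+\tau e_{ij}.$$

Average the first equation over nodes and the second over directed edges:

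$$U_1=\bar d\tau(\langle e_{ij}\rangle-U_1),\qquad U_1+U_2=(1+\tau)\langle e_{ij}\rangle .$$

Eliminating $\langle e_{ij}\rangle$ gives $U_1=aU_2$ modulo $\delta^2$.

**Step 5: Taylor coefficients.** Write $V=\sum_k\gamma^kV_k$. By Steps 2 and 4, the terms with $k>1/\epsilon$ sum to $O(\delta^2/N)$ on $\mathcal D$.

The unknowns enter the right side of (9) only through $\gamma x$ and $\gamma y$. Comparing powers of $\gamma$ therefore determines their coefficients recursively and uniquely. By induction, each coefficient of $x_{ji}$ is a finite sum of local functions multiplied by polynomials in $w$, $\bar d$, $e^{-\bar d\delta}$ and local statistics. For $k\ge1$, $V_k$ is such a polynomial divided by powers of $\bar d$ and of the averages (12).

Define $u_k(\delta)$ from the expression for $V_k$ by replacing $\bar d$ with $c$ and local statistics with Poisson-tree expectations. As a limit of the $V_k$, it is divisible by $\delta^2$. Lemma 4 and the Schwarz lemma give, whp and uniformly in $w\le W$,

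$$V_k=u_k+O(\delta^2N^{-1/2+o(1)}).\tag{13}$$

**Step 6: each $u_k$ is divisible by $\delta^4$.** Fix $w$. Let $\tilde\psi$ be (8) with $(\gamma,\delta)$ replaced by $(\alpha,\tilde\delta)$, and let $\nu=(1-\alpha,\alpha)$. Consider the two-type tree whose root has type law $\nu$ and in which a type-$k$ node has Poisson$(c\nu_l\tilde\psi_{kl})$ children of type $l$.

Define $u_k(\delta;\alpha,\tilde\delta)$ by taking expectations on this tree with the types erased. It equals $u_k(\delta)$ at $\alpha=0$. It is analytic for small $\alpha$, because for complex parameters the probability of a truncated tree $\mathcal T$ is bounded in modulus by $C^{|\mathcal T|}$ times its Poisson-tree probability. We need three facts.

(i) *It is divisible by $\delta^2$.* Apply Step 4 to SBM graphs with these parameters and let their size tend to infinity. Their local statistics converge to the tree expectations by the proof of Lemma 4.

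(ii) *Its difference from $u_k(\delta)$ is divisible by $\tilde\delta^2$.* At $\tilde\delta=0$, the shape is a Poisson($c$) tree. Given the shape, each node has type law $\nu$ and each edge has type law $\nu_k\nu_l\tilde\psi_{kl}$.

The score in $\tilde\delta$ of the typed tree is a sum of edge terms $\partial\log\tilde\psi_{kl}$ and node terms $-c\sum_l\nu_l\partial\tilde\psi_{kl}$. Each has conditional mean zero, since $\sum_{k,l}\nu_k\nu_l\tilde\psi_{kl}\equiv1$. So the probability of every shape has zero derivative at $\tilde\delta=0$.

(iii) *As a formal power series, $\sum_k\gamma^ku_k(\delta;\gamma,\delta)=0$.* Take $(\alpha,\tilde\delta)=(\gamma,\delta)$, $\bar d=c$ and $y=1$. On a truncated tree with boundary messages $\gamma$, recursion (9) computes exact posterior probabilities. For the root $o$, the tower property gives

$$\mathbb Eb_o=\gamma,\qquad\mathbb E[d_ob_o]=c\gamma(1+\delta),\qquad\mathbb E\sum_{s\in\partial o}b_{os}(k,l)=c\nu_k\nu_l\psi_{kl}.$$

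These identities hold coefficientwise in $\gamma$. Indeed, the probability of a shape times a posterior probability is a joint probability, which is analytic and has the summable bound above.

Each coefficient of a message stops changing once the depth is large enough. We have thus found a formal solution of the self-consistent system with $y=1$ and $U=0$. Uniqueness in Step 5 proves (iii).

Comparing coefficients in (iii) gives

$$u_k(\delta)=-\sum_{i=1}^k\frac1{i!}\,\partial_\alpha^iu_{k-i}(\delta;0,\delta).\tag{14}$$

By (i) and (ii), each derivative $\partial_\alpha^iu_{k-i}(\delta;0,\tilde\delta)$ is divisible by $\delta^2\tilde\delta^2$. This proves the claim. Since $u_k$ is a polynomial in $w$, we have $u_k=O(\delta^4N^{o(1)})$ on $\mathcal D$.

**Step 7: the first two coefficients.** At $\gamma=0$,

$$U_1=\log\Big(1+\frac SN\Big),\qquad U_2=\frac{(1+\delta)S'}{\bar d(N+S)},\qquad U_3=S_*+O(\delta^2N^{-1+o(1)}).$$

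On the two-type tree,

$$\mathbb E\phi(d_o)=1+\alpha\big(e^{c\delta\tilde\delta}-1-c\delta\tilde\delta\big)+O(\alpha^2).$$

The degrees at the two ends of an edge are independent given the types, and the type indicators have covariance $O(\alpha^2)$. Hence (14) gives

$$u_1=-\big(\sigma^2,\ \delta(1+\delta)\sigma\sigma'/c,\ 0\big).$$

By (13) and Step 6,

$$V=V_0+\gamma u_1+O\big(N^{-\epsilon}(\delta^2N^{-1/2}+\gamma\delta^4)\big).$$

Finally, $\sigma/\sqrt N=v/n$ and $\gamma\sigma^2=v^2/n$. Adding the contribution of Step 3 yields (4)–(6). ∎

## C Proof of Theorem 2

Work on the event of Proposition 3, and suppose that

$$|g_i|\le B\quad(i=1,2,3),\qquad|g_1-g_2|\le B|\delta|\qquad\text{on }I'.$$

Since $g_2-g_1=g_1'\sigma/\sigma'$, Lemma 4 shows that this has probability arbitrarily close to one for large $B$. Constants below may depend on $B$.

On $\mathcal D$, one iteration changes $\delta$ and $\log w$ by $o(1)$ and increases $\log n$ by at most $o(1)$. Also $\rho\asymp w$.

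By (5), $(\Delta\delta)^2=O(\mathcal E)$. Since $J'=c\sigma/((1+\delta)\sigma')$,

$$\Delta J=\frac{v(g_2-v)}n+O(\mathcal E).\tag{15}$$

Let $\Lambda=\log m-a\delta=\log m+o(1)$. As a function of $(\log n,\delta,\log\rho)$, the coefficient $a$ has gradient $O(\gamma W)$. So (4)–(6) give $\delta^+\Delta a=O(\mathcal E)$, and therefore

$$\Delta\Lambda=\frac{v(g_1-g_2)}n-\bar\lambda+O(\mathcal E).\tag{16}$$

From $\delta^2\le Cv\sqrt N/n$ we also have

$$v|g_1-g_2|\le C(1+v^2)(\sqrt N/n)^{1/2}.\tag{17}$$

### Part (a)

Take $W=\log N$. Follow the run until the stated time, stopping earlier if it leaves $\mathcal D$ or if $m$ leaves $[\beta m_0/2,2m_0]$. Until then $n\asymp n_0$, so $\sum_t1/n_t$ and $\sum_t\bar\lambda_t$ are bounded.

Summing (15) and using $J\ge0$ gives

$$\sum_t\frac{1+v_t^2}{n_t}=O(1).\tag{18}$$

By (6) and (18), $\rho$ stays bounded. When $\delta\notin I$, we have $v\ge N^\eta/C$, so (5) moves $\delta$ toward zero. The run therefore stays in $\mathcal D$.

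Next,

$$|\bar\lambda-\kappa/m|\le C\kappa(\delta^2/n+1/n^2)\le C\kappa N^{-\eta}(1+v^2)/n .$$

With (16)–(18), this gives $\Delta\Lambda=-\kappa/m+r_t$, where $\sum_t|r_t|=o(1)$. The increments of $\Lambda$ are uniformly $o(1)$ and have bounded absolute sum. Hence

$$e^{\Lambda_t}=e^{\Lambda_0}-\kappa t+o(n_0).$$

This is the claimed formula, and it shows that the run was not stopped early. ∎

### Part (b)

Take $W=\log N$ and

$$P(\delta)=\int_0^\delta x(1-x/\delta_-)(1-x/\delta_+)\,dx,\qquad\omega=\frac{c\sigma^2}{(1+\delta)\sigma'^2}\asymp\delta^2 .$$

Put $\bar g_1=P/\sigma$ and $\bar g_2=P'/\sigma'$. On $I$ we have $\bar g_1>0$ and $\bar g_2\ge0$, with $\bar g_2(0)>0$. Outside $I$ we have $\bar g_2<0$. Choose $I'$ close enough to $I$ that $\omega\bar g_1+\bar g_2>0$ on $I'$.

On the event (7), Cauchy's estimates give $g_i=Q\bar g_i+O(B_0)$ for $i=1,2$, and $g_3=-Q\delta^2/\sigma+O(B_0)$. Fix $Q$ so large that

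- $\omega g_1+g_2\ge4(1+\omega)+\kappa\omega+1$ on $I'$;
- $g_2\le-1$ near the endpoints of $I'$;
- $g_3\le-1$ on $I'$.

The standing bounds hold for a suitable $B$, and by Lemma 5 the event has probability bounded away from zero. We show by induction that a run with $v_0\ge1$ keeps $v\ge1$ and stays in $\mathcal D$. Note that $v\ge1$ implies $n\ge\sqrt N/C$.

*The bound $v\ge1$.* While $v\ge1$, (4) and (5) give $\Delta\log n=o(1)$ and $\Delta\delta/\delta=o(1)$. So $v$ cannot jump from above 2 to below 1. For $1\le v\le2$, we have $n\omega\asymp\sqrt N$ and $\Delta\delta/\delta=O(N^{-1/2})$. Thus

$$n\omega\,\Delta\log v=v(\omega g_1+g_2)-v^2(1+\omega)-\kappa\omega+o(1)>0 .$$

*The bound on $\delta$.* Near the endpoints of $I'$, (5) moves $\delta$ inward.

*The bound on $w$.* By (6) and (15), for some constant $C_1$,

$$\Delta\log\rho\le\frac{-v+o(1)v^2}n,\qquad\Delta J\le\frac{C_1v-v^2/2}n .$$

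Hence $\log\rho+J/C_1$ is nonincreasing, and $w$ stays bounded.

*The upper bound on $n$.* The last inequality implies $\Delta J\le(C_1^2-v^2/4)/n$. By (16) and (17), the quantity

$$\Lambda+\frac{\kappa}{4C_1^2}J$$

decreases by at least $\kappa/(2n)$ whenever $n\ge C_2\sqrt N$, for a large constant $C_2$. It equals $\log n+O(1)$ and changes by $o(1)$ per step. So $n=O(n_0)$ at all times, which closes the induction. It also follows that $n$ reaches $O(\sqrt N)$ within $O(n_0)$ iterations and stays there.

Since $\sqrt N/C\le n=o(N)$ throughout, neither cluster is ever deleted. ∎

### Part (c)

Take $W=N^{\kappa^{-1/4}}\log N$, which is $N^{o(1)}$. On $\mathcal D$ we have $\bar\lambda\ge\kappa/(21n)$, so $1/n=o(\bar\lambda)$. Adding (15) and (16) gives

$$\Delta(\Lambda+J)\le-\frac{v^2}{2n}-\frac{\bar\lambda}2,\qquad\Lambda+J=\log n+o(1).\tag{19}$$

While the run stays in $\mathcal D$, a cluster of size $n$ is therefore deleted within $O(n/\kappa+\log N)$ iterations. Moreover, $\sum_t(v_t^2/n_t+\bar\lambda_t)=O(\log N)$ over all steps before the deleting one.

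We check that the run stays in $\mathcal D$ until deletion. The upper bound on $n$ follows from (19). Since $v\le(v^2+\kappa)/\sqrt\kappa$, equation (6) shows that $\log\rho$ increases in total by $O(\kappa^{-1/2}\log N)$. Thus $w\le W$.

In (5), the terms $O(N^{-\epsilon}\bar\lambda)$ sum to $o(1)$. The main term points inward whenever $\delta\notin I$ and $n\ge C_3\sqrt N$, for a large constant $C_3$. Once $n<C_3\sqrt N$, only $O(\sqrt N/\kappa+\log N)$ iterations remain, and the main term is $O(N^{-1/2})$ in each. Hence $\delta$ stays within $o(1)$ of $I$.

By part (a), the cluster is still present at time $\lfloor(1-\beta)m_0/\kappa\rfloor$ and then has size $O(\beta n_0)$. It is deleted within a further $O(\beta n_0/\kappa+\log N)$ iterations, with constants independent of $\beta$. Letting $\beta\to0$ proves $\kappa T/m_0\to1$. ∎
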